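\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\so{\mathfrak{so}}
\def\T{{\rm T}}
\def\F{{\rm F}}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Optimal Approximations of Extremal Eigenspace and Orthonormal Polar Factor by a Fraction of the Plane Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

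\begin{document}
\maketitle

\begin{abstract}
In general it takes $k(n-k)$ plane rotations to represent the top $k$-dimensional eigenspace of a real symmetric $n\times n$ matrix ($k\le n/2$), and $nk-k(k+1)/2$ to represent the orthonormal polar factor of a real $n\times k$ matrix. We ask what accuracy a fixed fraction $\alpha\in(0,1)$ of these rotations can deliver as $k,n\to\infty$. If the eigenspace or polar factor is uniformly distributed, the least error is $(n\sqrt k)^{-\alpha/(1-\alpha)+o(1)}$ with probability tending to one. Randomized polynomial-time algorithms, in exact arithmetic, come arbitrarily close to this exponent. For every input the error $n^{-\alpha/(1-\alpha)+o(1)}$ is attainable, which is optimal in the worst case when $k=n^{o(1)}$.
\end{abstract}

\section{Introduction}
Two basic trace functions on matrices $P\in\bbR^{n\times k}$ with orthonormal columns are $\tr(P^{\T}HP)$, for symmetric $H$, and $\tr(P^{\T}B)$. The first is maximized by a basis of the top eigenspace of $H$ and the second by the orthonormal polar factor of $B$. Li \cite{li} bounds the distance from $P$ to a maximizer in terms of the error in the trace. This paper takes up the complementary question: how small can these errors be made by an approximation $P$ of given complexity?

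Specifically, we measure complexity by the number of plane rotations that build $P$ from coordinate vectors. This number governs the cost of storing and applying $P$, and it counts the steps of a Jacobi-type method. Generically, an exact representation takes as many rotations as the dimension of the Grassmann or Stiefel manifold. Suppose that only a fixed fraction $\alpha\in(0,1)$ of them is allowed, that $k\to\infty$, and that $k\le n/2$ in the eigenspace problem. For a uniformly distributed maximizer we prove that, with probability tending to one, the least error in the spectral norm is
\begin{equation}\label{eq:law}
(n\sqrt k)^{-\beta+o(1)},\qquad \beta=\frac{\alpha}{1-\alpha}.
\end{equation}
The least relative trace error is the square of this, provided the relative eigenvalue gap of $H$ is $n^{-o(1)}$, or the condition number of $B$ is $n^{o(1)}$. For example, half of the rotations reproduce a random $n\times n$ orthogonal matrix to within $n^{-3/2+o(1)}$, and no better.

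The two factors in \eqref{eq:law} have different sources. The factor $n$ comes from the freedom to choose which rows to pair in Givens elimination, and we obtain it for every input. The factor $\sqrt k$ comes from readjusting earlier angles to absorb the errors of later columns, and we obtain it for uniformly distributed inputs. Both constructions are randomized polynomial-time algorithms. They start from the exact maximizer and compress it.

There is earlier work on short products of rotations. Greedy and coordinate-descent constructions appear in \cite{lgt,ruro,shch}, without a determination of the best attainable accuracy. Frerix and Bruna \cite{frbr} show by a covering argument that most orthogonal matrices need $\Omega(n^2/\log n)$ rotations at fixed accuracy. Over finite fields, grouping equal rows, as in the method of Four Russians, gives an elimination \cite{ahm} that Christofides \cite{chri} proved asymptotically optimal. We borrow both the grouping and his way of counting commuting operations. Our resolvent estimate uses the method of characteristics from random matrix theory \cite{sowa}. Regularized angle corrections with a varying regularization parameter are also used by Jiang \cite{jian}, to bound the mixing time of Kac's walk.

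Section~\ref{sec:rot} collects facts on products of rotations, including the count behind the lower bounds. Section~\ref{sec:elim} contains the main construction. Sections~\ref{sec:eig} and~\ref{sec:pol} treat the two extremal problems, and section~\ref{sec:con} concludes.

{\bf Notation.}
All matrices are real. $\STM kn$ is the set of $n\times k$ matrices with orthonormal columns, $\cR(X)$ is the column space of $X$, and $\bbR^c\subset\bbR^m$ is spanned by the first $c$ coordinate vectors. $\Theta(\cX,\cY)$ is the diagonal matrix of canonical angles. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$. The space $\so(m)$ of skew-symmetric matrices carries the inner product $\langle E,E'\rangle=\frac12\tr(E^{\T}E')$ and its norm $|\cdot|$, so the matrices $\omega_{ab}=e_ae_b^{\T}-e_be_a^{\T}$, $a<b$, form an orthonormal basis. We write $\Ad_FE=FEF^{\T}$ and $L=\log n$. Limits are taken as $n\to\infty$, and $O(\cdot)$ for a matrix refers to its spectral norm. ``Uniform'' refers to the orthogonally invariant distribution. Running times are in exact arithmetic, with elementary functions, random sampling and standard matrix decompositions as primitives.

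\section{Products of Plane Rotations}\label{sec:rot}
A plane rotation is a matrix $\exp(\theta\omega_{ab})$. Let $\bbP_N\subset\STM kn$ consist of all $J_N\cdots J_1Z$, where the $J_i$ are plane rotations and $Z$ is made of $k$ columns of a signed permutation matrix.

A \emph{circuit} is a product of plane rotations and signed permutations, and its \emph{length} is the number of plane rotations. Signed permutations conjugate plane rotations to plane rotations. So any $k$ columns of a circuit of length at most $N$, or of its transpose, form a member of $\bbP_N$. Givens elimination moves a matrix with $r$ nonzero rows and $c$ columns into $c$ rows by at most $rc$ rotations. A Householder reflection whose vector has $r+1$ nonzero entries is a circuit of length $2r$. Hence a rotation of an arbitrary plane in $\bbR^m$ has length at most $4m$.

The \emph{direct rotation} \cite{daka} from a $c$-dimensional subspace $\cX$ onto $\bbR^c$ turns mutually orthogonal planes through the canonical angles. It has the form
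\begin{equation}\label{eq:direct}
R=e^{\Omega(Y)},\quad \Omega(Y)=\begin{bmatrix}0&Y^{\T}\\-Y&0\end{bmatrix},\quad
\|Y\|_2\le2\|\sin\Theta\|_2,\quad \|R-I\|_{\F}\le2\|\sin\Theta\|_{\F},
\end{equation}
and the two diagonal blocks of $I-R$ are positive semidefinite.

The first lemma yields our lower bounds. Its rounding step is Maurey's empirical method \cite{pisi}.

\begin{lemma}\label{lm:count}
Let $N\le nk$ and $0<\rho\le1$. Then $\bbP_N$ is covered by at most
$(n\sqrt k/\rho)^N\,n^{o(nk)}$
Frobenius balls of radius $\rho\sqrt k$ with centers in $\bbP_N$.
\end{lemma}

\begin{proof}
Take $J_N\cdots J_1Z$. By moving quarter turns into $Z$, we may assume that all angles lie in $[-\pi/4,\pi/4]$. As in \cite{chri}, commute the rotations into layers of disjoint rotations so that each rotation after the first layer has a row, its \emph{anchor}, that is used in the preceding layer. In the first layer choose anchors arbitrarily. List every layer in the order of its anchors. Given the preceding layer, the anchors are specified by two bits per rotation of that layer. So all anchors together account for at most $2^n4^N$ choices.

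Let $P_t=J_t\cdots J_1Z$ and $\tau=\rho/(4\sqrt n)$. We define $\widehat P_t$ recursively, with $\widehat P_0=Z$. The \emph{weight} of a row is the larger of its norm and $\sqrt{k/n}$. Suppose $J_t$ has angle $\theta$ and acts on two rows of $\widehat P_{t-1}$ with weights $u\ge v$. Round $\cos\theta$ and $\sin\theta$ to adjacent multiples of $\tau/u$ to get $\widehat J_t$, and put $\widehat P_t=\widehat J_t\widehat P_{t-1}$. Then $\|(\widehat J_t-J_t)\widehat P_{t-1}\|_{\F}\le2\tau$. Since $J_t$ is a convex combination of the possible roundings, one of them satisfies
$$
\|\widehat P_t-P_t\|_{\F}^2\le\|\widehat P_{t-1}-P_{t-1}\|_{\F}^2+4\tau^2 .
$$
With this choice $\|\widehat P_t-P_t\|_{\F}\le\rho\sqrt k/2$ for all $t$, and the squared weights always sum to at most $5k$.

It remains to count the possible $\widehat P_N$. Let $u'\ge v'$ be the weights of the two rows after step $t$. From $2\tau\le\frac12\sqrt{k/n}$ and $\cos\theta\ge|\sin\theta|$ we get
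$$
u'\ge u/3,\qquad u|\sin\theta|\le v+v'+2\tau\le2(v+v').
$$
Fix $v$ and $v'$ at every step to within a factor $2$, which can be done in $O(L^2)^N$ ways. Then there are $O(k/v^2)$ choices for the partner of the anchor, and $O((v+v')/\tau)$ choices for the rounded pair. As $v,v'\ge\sqrt{k/n}$, the product of these numbers is
$$
O\Big(\frac k\tau\Big(\frac1v+\frac1{v'}\Big)\frac{v'}v\Big)=O\Big(\frac{n\sqrt k}{\rho}\cdot\frac{u'v'}{uv}\Big).
$$
The ratios $u'v'/(uv)$ telescope to the ratio of the final and initial products of all weights. By the arithmetic-geometric mean inequality this is at most $5^{n/2}$. There are at most $(2n)^k$ matrices $Z$. This gives the stated number of balls, of radius $\rho\sqrt k/2$. Moving their centers into $\bbP_N$ doubles the radius.
\end{proof}

\begin{lemma}\label{lm:house}
If $Y\in\bbR^{(m-c)\times c}$ has $r$ nonzero entries, $m\le n$, there is an explicit circuit $D(Y)$ of length at most $2r$ such that $D(Y)=I+\Omega(Y)+O(L\|Y\|_2^2)$ whenever $L\|Y\|_2^2=o(1)$.
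\end{lemma}

\begin{proof}
Let $V=\left[\begin{smallmatrix}I\\Y/2\end{smallmatrix}\right]$. The product of the reflections in the columns of $V$ is $I-VT^{-1}V^{\T}$, where $T$ is the upper triangular part of $V^{\T}V$ with its diagonal halved \cite{pugl}. Triangular truncation has norm $O(L)$ \cite{kwpe}, so $T=\frac12I+O(L\|Y\|_2^2)$. Now multiply on the left by $\diag(-I_c,I_{m-c})$.
\end{proof}

We will readjust some of the angles in a circuit $C$. Let $g$ of its rotations be \emph{marked}, and let them form at most $h$ \emph{layers}, a layer being a run of consecutive rotations in disjoint planes. If the $i$th marked rotation acts in the plane $(a,b)$ and $C'$ is the part of $C$ applied before it, its \emph{generator} is $E_i=C'^{\T}\omega_{ab}C'$. Adding $d\in\bbR^g$ to the marked angles changes $C$ into
$$
C\Psi(d),\qquad \Psi(d)=e^{d_gE_g}\cdots e^{d_1E_1}.
$$
Put $\cE d=\sum_id_iE_i$. For an interval $\cI$ of layers, $\cE_{\cI}$ and $\Psi_{\cI}$ use only the rotations in $\cI$. Within one layer the $E_i^{\T}E_i$ are mutually orthogonal projectors. Hence, for any matrix $W$ with columns $w_i\in\bbR^g$,
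\begin{equation}\label{eq:depth}
\sum_i(\cE_{\cI}w_i)^{\T}(\cE_{\cI}w_i)\preceq\|W\|_2^2\,|\cI|\,I .
\end{equation}
The \emph{defect} of $C$ is the squared distance from $(E_i)$ to the nearest orthonormal family in $\so(m)$. It equals $\sum_i(\sigma_i(\cE)-1)^2$, and so is at most $\sum_{i\ne i'}\langle E_i,E_{i'}\rangle^2$.

\begin{lemma}\label{lm:expand}
Suppose $\|\cE_{\cI}d\|_2\le\zeta\sqrt{|\cI|/h}$ for all intervals $\cI$, and $\zeta\log(2h)=o(1)$. Then
$\Psi_{\cI}(d)=I+\cE_{\cI}d+O(\zeta^2\log(2h))$ for all $\cI$.
\end{lemma}

\begin{proof}
We show by induction on $r$ that the remainder is at most $(1+2r)\zeta^2|\cI|/h$ if $|\cI|\le2^r<2h$. For one layer, $\Psi_{\cI}=\exp(\cE_{\cI}d)$. Otherwise split $\cI$ into halves $\cI_1,\cI_2$. The remainder is the sum of their remainders and $(\Psi_{\cI_2}-I)(\Psi_{\cI_1}-I)$. By induction $\|\Psi_{\cI_i}-I\|_2\le2\zeta\sqrt{|\cI_i|/h}$, so this product has norm at most $2\zeta^2|\cI|/h$.
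\end{proof}

A \emph{scrambler} on $\bbR^m$ consists of $\lceil mL^2\rceil$ independent plane rotations, with uniform planes and angles, followed by a uniform signed permutation.

\begin{lemma}\label{lm:moment}
Let $F$ be a scrambler on $\bbR^m$, $\sqrt n\le m\le n$, and $\Delta=m(m-1)/2$.
\begin{enumerate}[{\rm (a)}]
\item $\bbE\,\Ad_F\,G\,\Ad_F^{\T}=(\tr G/\Delta)\,I$ for every operator $G$ on $\so(m)$.
\item Let $V_1,\dots,V_g\in\so(m)$ be orthonormal with $\sum_iV_i^{\T}V_i\preceq hI$, $h\ge1$. Let $\cV$ be the orthogonal projector onto the span of the $\Ad_FV_i$. If $0\preceq G\preceq I$, then
$$
\bbE\,\cV G\cV\preceq\frac g{\Delta^2}\big(\tr G+O(hm)\big)\,I .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
In the basis $\omega_{ab}$, the random signs remove the off-diagonal entries of an operator and the random permutation equalizes its diagonal. This proves item (a).

For item (b), let $|y|=1$, and let $G$ have eigenvalues $\gamma_\nu$ and orthonormal eigenvectors $Z_\nu$. Then $\langle y,\cV G\cV y\rangle$ is $\frac1{16}$ times the Euclidean inner product of $U$ and $F^{\otimes8}T$, where
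$$
U=\sum_\nu\gamma_\nu\,y\otimes Z_\nu\otimes Z_\nu\otimes y,\qquad T=\sum_{i,i'}V_i\otimes V_i\otimes V_{i'}\otimes V_{i'} .
$$
The transition operator of Kac's walk on ${\rm SO}(m)$ is positive semidefinite with spectral gap at least $1/(2m)$ \cite{masl}. So $\bbE F^{\otimes8}$ differs from its value for a uniform orthogonal matrix by at most $e^{-L^2/2}$, which is negligible.

For uniform $F$, the Weingarten formula \cite{cosn} gives the expectation as $\frac1{16}\sum_{\pi,\sigma}w(\pi,\sigma)U_\pi T_\sigma$. Here $\pi,\sigma$ run over the pairings of the eight indices, and $U_\pi,T_\sigma$ are the corresponding contractions. Moreover $w(\pi,\pi)=m^{-4}+O(m^{-5})$, and $w(\pi,\sigma)=O(m^{l-8})$ if $\pi\cup\sigma$ has $l$ cycles.

Call a pairing of type 1 if it joins the four factors as $(14)(23)$, of type 2 if it joins them as $(12)(34)$, and of type 3 otherwise. Contractions within a factor vanish. Cyclic contractions are bounded by $\sum_\nu\|yZ_\nu\|_{\F}^2\le2m$ for $U$, and by $\sum_{i,i'}\|V_iV_{i'}\|_{\F}^2\le2hg$ for $T$. Thus
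$$
\begin{array}{c|ccc}
\text{type}&1&2&3\\\hline
|U_\pi|&4\tr G=O(m^2)&O(1)&O(m)\\
|T_\sigma|&4g&4g^2&O(hg)
\end{array}
$$
The four terms with $\pi=\sigma$ of type 1 contribute $4g\,m^{-4}\tr G+O(gm^{-3})$. We have $l\le3$ if $\pi\ne\sigma$, and $l\le2$ between types 1 and 2. Since $g\le hm$, every other term is $O(ghm^{-3})$.
\end{proof}

\section{Eliminating a Block of Columns}\label{sec:elim}
In this section $\alpha=j/b$ is rational, with $b=j+q$ for fixed positive integers $j,q$, so that $\beta=j/q$. The dimension $m$ satisfies $m\le n=O(mL)$, and all estimates are uniform in $m$.

\begin{definition}
A \emph{$(c,\delta)$-eliminator} is a randomized polynomial-time algorithm that takes a $c$-dimensional subspace $\cX\subset\bbR^m$ and returns a marked circuit $C$ with the following properties.
\begin{enumerate}[{\rm (i)}]
\item Always, $\|\sin\Theta(C\cX,\bbR^c)\|_2\le\delta$.
\item Always, $C$ has $(\alpha+o(1))mc$ marked rotations in at most $cL^2$ layers.
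\item If $\cX$ is uniform, the number of unmarked rotations and the defect both have expectation $o(mc)$.
\end{enumerate}
\end{definition}

The first eliminator annihilates a fraction $\alpha$ of the columns, pairing the rows so that the other columns shrink at the same time.

\begin{lemma}\label{lm:base}
If $c=O(L^3)$ is a multiple of $b$, there is a $(c,n^{-\beta+o(1)})$-eliminator for which the bounds in {\rm (iii)} hold for every input.
\end{lemma}

\begin{proof}
We first describe a \emph{round}. It acts on $m-o(m)$ rows of a matrix $[x,Y]$, where $x$ is a column with $\|x\|_2\le1$, and $Y$ has $q$ columns and $\|Y\|_{\F}\le\sigma$. Put $\sigma'=\sigma n^{-1/q}L^{13}$ and $\tau=\sigma'/\sqrt{qn}$.

Change each entry of $x$ by at most $n^{-\beta-1}$ to get $\hat x$ with $n^{-\beta-1}\le|\hat x_a|\le1$. If $2^{u-1}<|\hat x_a|\le2^u$ with $u$ an integer, round the row $y_a$ of $Y$ to a nearest vector $\hat y_a=\hat x_a2^{-u}\tau z$ with $z\in\mathbb Z^q$. Then $\|Y-\widehat Y\|_{\F}\le\sigma'$. Call $(u,z)$ the \emph{class} of the row. Rows of $[\hat x,\widehat Y]$ in one class are parallel. At most $n/L^8$ rows have $\|y_a\|_2>L^4\sigma/\sqrt n$, and the others have $\|z\|_\infty=O(n^{1/q}L^{-9})$. As $u$ takes $O(L)$ values, there are $O(n/L^8)$ classes.

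In every class with at least $L^6$ nonzero rows, choose a uniformly random maximal matching of these rows, and annihilate one row of each pair by a marked rotation. This is one layer. After $O(L)$ such layers only $O(n/L^2)=o(m)$ nonzero rows are left. Move them into $q+1$ rows by $o(m)$ unmarked rotations, and set these rows aside. The round has $m-o(m)$ marked rotations. Apply it to $[x,Y]$ itself. On the rows not set aside, the first column now has norm at most $n^{-\beta}$, and the others have Frobenius norm at most $\sigma'$.

Now take a random orthonormal basis of $\cX$ and split it into panels of $b$ columns. For the first panel run $j$ rounds, with its first $j$ columns in turn as $x$ and its last $q$ columns as $Y$. Then use $O(1)$ rotations among the rows set aside to move their part of the panel into $b$ rows. Outside these $b$ rows the panel has norm $O(n^{-\beta}L^{13j})$. Freeze them and treat the next panel on all remaining rows, and so on. A final permutation gives (i), and the counts in (ii) and (iii) follow.

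Generators within a layer are orthonormal. Given the earlier layers, a layer selects its generators from an orthonormal basis of $\so(m)$, each with probability $O(L^{-6})$. So their squared inner products with any earlier generator have expected sum $O(L^{-6})$. There are $O(L^4)$ layers, and the expected defect is $O(mc/L^2)$.
\end{proof}

We next combine $K$ calls of an eliminator into a more accurate one. Fix $\gamma>0$ and a $(c,\delta)$-eliminator, and assume
\begin{equation}\label{eq:param}
K=\lceil n^\gamma\rceil,\qquad c\ge L^3,\qquad Kc\le n^{1-\gamma},\qquad\delta\le K^{-4-2\beta}.
\end{equation}
Put $\mu=K^\beta m/c$ and $m_s=m-sc$. Let $\so_s\subset\so(m)$ consist of the matrices supported on the last $m_s$ coordinates. We consider circuits
\begin{equation}\label{eq:Q}
Q_0=I,\qquad Q_t'=C_tF_tQ_{t-1},\qquad Q_t=D_tQ_t' ,
\end{equation}
where $F_t,C_t,D_t$ act on the last $m_{t-1}$ coordinates. Here $F_t$ is a scrambler, $C_t$ is the output of the eliminator on a uniform input, and only the $C_t$ contain marked rotations. For $d$ supported on the marked rotations of $C_1,\dots,C_{t-1}$, let $\cA_td$ be the projection of $\Ad_{Q_t'}\cE d$ onto $\so_t^\perp$. It is the first-order effect of $d$ on the first $tc$ rows.

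The next lemma is the key estimate. It says that these earlier angles absorb all but about a fraction $K^{-\beta}$ of a squared error in block $t$.

\begin{lemma}\label{lm:res}
Suppose the scramblers $F_s$ and the pairs $(C_s,D_s)$ are mutually independent. Let $0<\beta'<\beta$ and $K/L<t\le K$. Then the compression of $(I+\mu\cA_t\cA_t^{\T})^{-1}$ to $\so_{t-1}\ominus\so_t$ has expected trace at most $mc\,K^{-\beta'}n^{o(1)}$.
\end{lemma}

\begin{proof}
We add the circuits $C_{t-1},C_{t-2},\dots$ one at a time. Let $\cH_\ell=\so_{t-\ell}\ominus\so_t$; its dimension grows by at most $mc$ with each $\ell$. Let $A_\ell$ be the columns of $\cA_t$ that belong to $C_{t-\ell}$. They lie in $\cH_{\ell+1}$. So $M_\ell=\sum_{i<\ell}A_iA_i^{\T}$ acts on $\cH_\ell$, and $M_t=\cA_t\cA_t^{\T}$. The operator $M_\ell$ is determined by the $\sigma$-field $\cF_\ell$ generated by $C_t$ and the $(C_s,D_s,F_{s+1})$ with $t-\ell<s<t$. For $\ell\ge\ell_0=\lceil L^4\rceil$ put
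$$
x_\ell=\ell+\beta'\ell_0,\qquad\mu_\ell=x_\ell^{\beta'}m/c,\qquad G_\ell=(\mu_\ell^{-1}I+M_\ell)^{-1}\ \text{ on }\cH_\ell .
$$

\emph{One step.} Let $G=(\mu_{\ell+1}^{-1}I+M_\ell)^{-1}$ on $\cH_\ell$. Then $G_\ell\preceq G\preceq(1+O(1/\ell))G_\ell$, and
\begin{equation}\label{eq:up}
G-G_\ell=(\mu_\ell^{-1}-\mu_{\ell+1}^{-1})GG_\ell\preceq\frac{\beta'}{x_\ell\mu_\ell}\,G^2 .
\end{equation}
Split $A_\ell$ into its part $A$ in $\cH_\ell$ and its part $A'$ in $\cH_{\ell+1}\ominus\cH_\ell$. By the Woodbury formula, the compression of $G_{\ell+1}$ to $\cH_\ell$ is
\begin{equation}\label{eq:wood}
G-GAS^{-1}A^{\T}G,\qquad S=I+\mu_{\ell+1}A'^{\T}A'+A^{\T}GA .
\end{equation}

Let $s=t-\ell$ and $h=cL^2$. Take the generators of the circuit $C_s$ alone, conjugate them by $D_sC_s$, and project them onto $\so_s$. Call the resulting map $\bar\cE$. Then $A$ is the projection of $\Ad_{UF_{s+1}}\bar\cE$ onto $\cH_\ell$, where $U=Q_t'(F_{s+1}Q_s)^{\T}$ is $\cF_\ell$-measurable. The matrix $A'^{\T}A'$ is the Gram matrix of the parts discarded in forming $\bar\cE$, and does not depend on $F_{s+1}$. These parts occupy $c$ rows and columns, so \eqref{eq:depth} gives $\tr(A'^{\T}A')\le hc=o(mc)$.

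By the defect bound, $\bar\cE$ is therefore at expected squared distance $o(mc)$ from an isometry. So the number $g'$ of its singular values that are at least $\frac12$ has expectation $(\alpha+o(1))mc$. Choose $W$ with $g'$ columns, depending only on $\bar\cE$, so that $\|W\|_2\le2$ and $\bar\cE W$ is an isometry. For every real $\lambda$,
$$
S^{-1}\succeq2\lambda WW^{\T}-\lambda^2WW^{\T}SWW^{\T}.
$$
Multiply by $A$ on the left and $A^{\T}$ on the right, and average over $F_{s+1}$. To the term containing $G$, extended by zero, we apply Lemma~\ref{lm:moment}(b), whose hypothesis holds with $4h$ by \eqref{eq:depth}. To the other terms we apply Lemma~\ref{lm:moment}(a), noting that $\tr\big(W^{\T}(I+\mu_{\ell+1}A'^{\T}A')W\big)=O(\mu_\ell hc)$ because $\mu_\ell\ge m/c$. With $\Delta=\dim\so_s$, the average of $AS^{-1}A^{\T}$ is at least
$$
\frac{2\lambda g'}\Delta-\lambda^2\Big[\frac{g'}{\Delta^2}\big(\tr G+O(\mu_\ell hm)\big)+\frac{O(\mu_\ell hc)}\Delta\Big]
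$$
times the identity. Now average over $(C_s,D_s)$, use $c\Delta=O(m\,\bbE g')$, and optimize $\lambda$:
\begin{equation}\label{eq:down}
\bbE[AS^{-1}A^{\T}\mid\cF_\ell]\succeq\frac{(\alpha-o(1))mc}{\tr G+O(\mu_\ell mcL^2)}\,I .
\end{equation}

\emph{All steps.} Since $\beta'<\beta$, there is a constant $\kappa$ with $1/(1+\beta')<\kappa<\alpha/\beta'$. Whenever
\begin{equation}\label{eq:inv}
\tr G_\ell\le\kappa\,x_\ell\mu_\ell\,mc,
\end{equation}
relations \eqref{eq:up}--\eqref{eq:down} show that the compression of $G_{\ell+1}$ to $\cH_\ell$ has conditional expectation at most $G_\ell$. Stop the process when \eqref{eq:inv} first fails. Then the trace of the compression of $G_\ell$ to $\cH_1$ is a supermartingale. So is
$$
\tr G_\ell-mc\Big(\ell_0\mu_{\ell_0}+\sum_{\ell_0<i\le\ell}\mu_i\Big)=\tr G_\ell-\frac{1+o(1)}{1+\beta'}\,x_\ell\mu_\ell\,mc,
$$
because the new diagonal block of $G_{\ell+1}$ has trace at most $\mu_{\ell+1}mc$.

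This second supermartingale starts at a nonpositive value. Its increments up to time $\ell$ are $O(\mu_\ell mc)$, since the correction in \eqref{eq:wood} has rank $O(mc)$. By Azuma's inequality, \eqref{eq:inv} first fails at time $\ell$ with probability at most $e^{-a\ell}$ for a constant $a>0$. So the probability that it ever fails is smaller than any power of $1/n$.

Hence the compression of $G_t$ to $\cH_1$ has expected trace at most $2\mu_{\ell_0}mc$. Finally, $\mu\ge\mu_t$ gives $(I+\mu M_t)^{-1}\preceq G_t/\mu_t$, and $\mu_{\ell_0}/\mu_t=K^{-\beta'}n^{o(1)}$.
\end{proof}

\begin{lemma}\label{lm:amp}
Under \eqref{eq:param}, for every $0<\beta''<\beta$ there is a $(Kc,\delta K^{-\beta''/2})$-eliminator.
\end{lemma}

\begin{proof}
Choose a uniformly random orthonormal basis $X=[X_1,\dots,X_K]$ of the input, in blocks of $c$ columns. We construct circuits \eqref{eq:Q} and auxiliary orthogonal matrices $\Phi_0=I,\Phi_1,\dots,\Phi_K$ such that
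\begin{equation}\label{eq:Phi}
Q_t\Phi_t\,\cR([X_1,\dots,X_t])=\bbR^{tc}.
\end{equation}
The matrix $\Phi_K$ is not part of the output. It will be imitated by a change of angles. Put $\tau=\delta L/\sqrt m$. Stage $t$ has four steps.
\begin{enumerate}
\item Draw $F_t$, and run the given eliminator on $\cX_t=F_tQ_{t-1}\Phi_{t-1}\cR(X_t)$, which lies in the last $m_{t-1}$ coordinates. This gives $C_t$. Let $e^{\Omega(Y_t)}$ be the direct rotation from $C_t\cX_t$ onto the $t$th block of coordinates, so that $\|Y_t\|_2\le2\delta$.
\item If $t\le K/L$, put $\widehat Y_t=Y_t$. Otherwise round the entries of $Y_t$, independently and without bias, to adjacent multiples of $\tau$ (a sparsification like that of \cite{ahk}). Put $D_t=D(\widehat Y_t)$ and $\xi_t=Y_t-\widehat Y_t$.
\item Let $d^{(t)}$ minimize $|\Omega(\xi_t)-\cA_td|^2+\|d\|_2^2/\mu$. Let $\nu_t$ be the projection of $\Ad_{Q_t'}\cE d^{(t)}$ onto $\so_t$.
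\item Put $\Phi_t=Q_t'^{\T}D_t^{\T}e^{\nu_t}e^{\Omega(Y_t)}Q_t'\,\Phi_{t-1}$. Then \eqref{eq:Phi} holds.
\end{enumerate}
At the end, add $d=\sum_td^{(t)}$ to the marked angles of $Q_K$, which gives $Q_K\Psi(d)$. Let $\Theta$ be the canonical angles between $\cR(Q_K\Psi(d)X)$ and $\bbR^{Kc}$. Remove every angle whose sine exceeds $\delta K^{-\beta''/2}$ by rotating its plane, with at most $4m$ unmarked rotations each. Properties (i) and (ii) hold by construction. For (iii), let the input be uniform.

\emph{Independence.} The matrix $Q_{t-1}\Phi_{t-1}$ depends only on $X_1,\dots,X_{t-1}$ and on earlier random choices. By \eqref{eq:Phi}, $\cX_t$ is therefore uniform given $F_t$ and all earlier stages. The pair $(C_t,D_t)$ depends only on $\cX_t$ and fresh random choices. So Lemma~\ref{lm:res} applies.

\emph{First-order error.} Put
$$
r_t=\Ad_{Q_t'}^{\T}\big(\Omega(\xi_t)-\cA_td^{(t)}\big)=\Ad_{Q_t'}^{\T}(I+\mu\cA_t\cA_t^{\T})^{-1}\Omega(\xi_t).
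$$
Given everything before the rounding, $\xi_t$ has independent centered entries bounded by $\tau$. So the $r_t$ are martingale differences, and $r_t=0$ for $t\le K/L$. Fix $\beta'\in(\beta'',\beta)$. By Lemma~\ref{lm:res},
\begin{equation}\label{eq:first}
\bbE\Big|\sum_tr_t\Big|^2\le K\tau^2mc\,K^{-\beta'}n^{o(1)}=Kc\,\delta^2K^{-\beta'}n^{o(1)}.
\end{equation}

\emph{Second-order error.} The matrix Hoeffding inequality \cite[Theorem~1.3]{trop} implies the following. If $z_i$ are independent, centered and bounded by $\tau$, and $S_i\in\so(m)$ are fixed, then $\|\sum_iz_iS_i\|_2\le\tau L\|\sum_iS_i^{\T}S_i\|_2^{1/2}$ except with probability $2me^{-L^2/8}$. The map $\xi_t\mapsto d^{(t)}$ is linear with norm at most $\sqrt\mu$. Put $\zeta=\delta K^{(1+\beta)/2}L^3$. By \eqref{eq:depth}, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|\xi_t\|_2\le\zeta,\qquad\|\cE_{\cI}d^{(t)}\|_2\le\zeta\sqrt{|\cI|/(KcL^2)}\qquad\text{for all $t$ and $\cI$.}
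\end{equation}
On this event $\|\nu_t\|_2\le\zeta$, and Lemma~\ref{lm:house} gives
$$
\Phi_t\Phi_{t-1}^{\T}=I+\Ad_{Q_t'}^{\T}\big(\Omega(\xi_t)+\nu_t\big)+O(\zeta^2L)=I+\cE d^{(t)}+r_t+O(\zeta^2L),
$$
where the first-order term is $O(\zeta)$. Multiplying these, and applying Lemma~\ref{lm:expand} with $K\zeta$, we get
$$
\Phi_K-\Psi(d)=\sum_tr_t+O(K^2\zeta^2L).
$$
By \eqref{eq:param} the remainder is $o(\delta K^{-\beta/2})$. By \eqref{eq:Phi}, $\|\sin\Theta\|_{\F}\le\|(\Phi_K-\Psi(d))X\|_{\F}$. Since $\beta'>\beta''$, \eqref{eq:first} shows that the expected number of angles removed is $o(Kc)$.

\emph{Unmarked rotations.} The scramblers use $O(KmL^2)=o(Kmc)$ rotations. The $D_t$ with $t\le K/L$ use $O(Kmc/L)$. For the other $t$, the expected number of nonzero entries of $\widehat Y_t$ is at most $\sqrt{mc}\,\|Y_t\|_{\F}/\tau\le2mc/L$. The expected total is $o(Kmc)$.

\emph{Defect.} Replace the generators of each $C_t$ by a nearest orthonormal family in $\so_{t-1}$, at an expected total squared distance $o(Kmc)$. Two members of different families have expected squared inner product $O(m^{-2})$, by Lemma~\ref{lm:moment}(a) for the later scrambler. These sum to $O(K^2c^2)=o(Kmc)$. So $Q_K$ has expected defect $o(Kmc)$. Changing the angles conjugates each generator by some $\Psi_{\cI}(d)$, which is $I+o(1)$ on the event \eqref{eq:good}. The same bound thus holds for the output.
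\end{proof}

\begin{theorem}\label{thm:elim}
Let $k\le n$, $k\to\infty$ and $\varepsilon>0$. There is a $(c,\delta)$-eliminator with $c=o(k)$, $c=o(n/L)$ and $\delta L\le(n\sqrt k)^{-\beta+\varepsilon}$.
\end{theorem}

\begin{proof}
Fix a small $\gamma<\beta/(4+2\beta)$. Start from Lemma~\ref{lm:base} with $c_0=b\lceil L^3\rceil$. Apply Lemma~\ref{lm:amp} $i$ times, where $i\le1/\gamma$ is the largest integer with $c_0K^i\le kn^{-\gamma}$. If $c_0>kn^{-\gamma}$, use Lemma~\ref{lm:base} with $c=b$ instead. In either case $\delta\le n^{-\beta+o(1)}(kn^{-2\gamma})^{-\beta''/2}$. Take $\gamma$ small enough and $\beta''$ close enough to $\beta$.
\end{proof}

Finally, the errors of successive blocks add only in squares.

\begin{lemma}\label{lm:join}
Let $Tc\le k$ and $U=C_{T+1}R_TC_T\cdots R_1C_1\in\bbR^{n\times n}$. Suppose each $C_t$ is a circuit fixing $\bbR^{(t-1)c}$ pointwise. Suppose each $R_t$ is a direct rotation, in the remaining coordinates, onto the $t$th block of $c$ coordinates, with $\|\sin\Theta\|_2\le\delta$. Then one can compute a circuit within $\delta L$ of $U$ in the spectral norm, whose length exceeds the total length of the $C_t$ by $o(nk)$.
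\end{lemma}

\begin{proof}
Write $U=\Phi C_{T+1}\cdots C_1$ with $\Phi=\widetilde R_T\cdots\widetilde R_1$, where $\widetilde R_t$ is $R_t$ conjugated by $C_{T+1}\cdots C_{t+1}$. Partition matrices after the first $tc$ coordinates. Then $M=\widetilde R_T\cdots\widetilde R_{t+1}$ is block diagonal and orthogonal, while $I-\widetilde R_t$ has positive semidefinite diagonal blocks. Hence
$$
\tr(I-M\widetilde R_t)=\tr(I-M)+\tr\big(M(I-\widetilde R_t)\big)\le\tr(I-M)+\tr(I-\widetilde R_t).
$$
With \eqref{eq:direct} this gives $\|\Phi-I\|_{\F}^2\le\sum_t\|R_t-I\|_{\F}^2\le4k\delta^2$. Now $\Phi$ is a product of rotations of mutually orthogonal planes. At most $2k/L^2$ of them are farther than $\delta L$ from $I$. Append these to the circuit.
\end{proof}

\section{Extremal Eigenspace}\label{sec:eig}
From now on $\alpha\in(0,1)$ is any fixed number and $\beta=\alpha/(1-\alpha)$. Let $H\in\bbR^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$, where $\lambda_k>\lambda_{k+1}$. Let $\cX_*$ be the eigenspace of the $k$ largest. We take $k\le n/2$; the other case follows by passing to orthogonal complements, with $n-k$ in place of $k$.

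\begin{theorem}\label{thm:eig}
Let $k\to\infty$, $k\le n/2$, $N=\lfloor\alpha k(n-k)\rfloor$, and fix $\varepsilon>0$. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}[{\rm (a)}]
\item If $\cX_*$ is uniform, a randomized polynomial-time algorithm finds $P\in\bbP_N$ with
$$\|\sin\Theta(\cR(P),\cX_*)\|_2\le(n\sqrt k)^{-\beta+\varepsilon}.$$
\item If $\cX_*$ is uniform, every $P\in\bbP_N$ satisfies
$$k^{-1/2}\|\sin\Theta(\cR(P),\cX_*)\|_{\F}\ge(n\sqrt k)^{-\beta-\varepsilon}.$$
\item For arbitrary $\cX_*$, item {\rm (a)} holds with the bound $n^{-\beta+\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For items (a) and (c), we may replace $\alpha$ by a slightly smaller rational number. It then suffices to use $(\alpha+o(1))k(n-k)$ rotations. Take the eliminator of Theorem~\ref{thm:elim} for (a), and that of Lemma~\ref{lm:base} with $c=b$ for (c).

Let $p=n-k$ and $T=\lfloor k/c\rfloor$. Choose nested subspaces $\cY_t\subset\cX_*\cap\bbR^{p+tc}$ of dimension $tc$. We construct $U_t=R_tC_t\cdots R_1C_1$, acting on $\bbR^{p+tc}$, with $U_t\cY_t=\bbR^{tc}$.

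The subspace $\mathcal Z=U_{t-1}(\cY_t\ominus\cY_{t-1})$ is supported on the $p+c$ coordinates following the first $(t-1)c$. Apply the eliminator to its projection onto the first $p$ of them, enlarged at random to dimension $c$ if necessary. Afterwards every unit vector of $\mathcal Z$ has norm at most $\delta$ outside a set of $2c$ coordinates. Another $O(c^2)$ rotations reduce this set to the $t$th block. This defines $C_t$, and $R_t$ is the direct rotation onto that block.

If $\cX_*$ is uniform, then $\cY_t=\cX_*\cap\bbR^{p+tc}$ almost surely, and $U_{t-1}$ depends only on $\cY_{t-1}$ and on independent random choices. Given $\cY_{t-1}$, the distribution of $\cX_*$ is invariant under the orthogonal group of $\bbR^{p+(t-1)c}\ominus\cY_{t-1}$. So every input to the eliminator is uniform.

The last $k-Tc$ dimensions are eliminated exactly by a circuit $C_{T+1}$ of length at most $nc$. In all there are $(\alpha+o(1))kp$ marked rotations and, by Markov's inequality, $o(nk)$ others with probability $1-o(1)$. Lemma~\ref{lm:join} gives a circuit $Q$ within $\delta L$ of an orthogonal matrix that maps $\cX_*$ onto $\bbR^k$. Let $P$ be the first $k$ columns of $Q^{\T}$.

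For item (b), put $\rho=(n\sqrt k)^{-\beta-\varepsilon}$ and write $\cX_*=\cR(\Gamma)$ with $\Gamma\in\bbR^{n\times k}$ standard Gaussian. With probability $1-o(1)$, $\|\Gamma\|_2\le3\sqrt n$. If in addition (b) fails, then some center $P'$ from Lemma~\ref{lm:count} satisfies
$$
\|(I-P'P'^{\T})\Gamma\|_{\F}\le\|\sin\Theta(\cR(P'),\cX_*)\|_{\F}\|\Gamma\|_2\le6\rho\sqrt{nk}.
$$
For fixed $P'$ the left side is the norm of a standard Gaussian vector of dimension $kp\ge nk/2$. So this event has probability $O(\rho)^{kp}$. Since $\alpha(1+\beta)=\beta$, the union over the centers has probability at most
\begin{equation}\label{eq:union}
(n\sqrt k/\rho)^{\alpha kp}\rho^{kp}\,n^{o(nk)}=(n\sqrt k)^{-(1-\alpha)\varepsilon kp}\,n^{o(nk)}=o(1).
\end{equation}
This proves item (b).
\end{proof}

Let $\eta(P)=\sum_{i\le k}\lambda_i-\tr(P^{\T}HP)$ and $\Theta=\Theta(\cR(P),\cX_*)$. Then
$$
(\lambda_k-\lambda_{k+1})\|\sin\Theta\|_{\F}^2\le\eta(P)\le(\lambda_1-\lambda_n)\|\sin\Theta\|_{\F}^2 .
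$$
For the first inequality see \cite[Theorem~3.1]{li} and the references there. The second follows from $\eta(P)\le\tr\big((H-\lambda_nI)\Pi_*(I-PP^{\T})\big)$, where $\Pi_*$ is the orthogonal projector onto $\cX_*$. This gives the following corollary.

\begin{corollary}
In the setting of Theorem~\ref{thm:eig}, let $\cX_*$ be uniform and $(\lambda_1-\lambda_n)/(\lambda_k-\lambda_{k+1})\le n^{o(1)}$. With probability $1-o(1)$,
$$
\min_{P\in\bbP_N}\frac{\sum_{i\le k}\lambda_i-\tr(P^{\T}HP)}{k(\lambda_1-\lambda_n)}=(n^2k)^{-\beta+o(1)}.
$$
\end{corollary}

\section{Orthonormal Polar Factor}\label{sec:pol}
Let $B\in\bbR^{n\times k}$ have rank $k$ and polar decomposition $B=P_*\Lambda$. The factor $P_*$ is uniform whenever the distribution of $B$ is invariant under left multiplication by orthogonal matrices.

\begin{theorem}\label{thm:pol}
Let $k\to\infty$, $k\le n$, $N_*=nk-k(k+1)/2$, $N=\lfloor\alpha N_*\rfloor$, and fix $\varepsilon>0$. Each of the following holds with probability $1-o(1)$.
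\begin{enumerate}[{\rm (a)}]
\item If $P_*$ is uniform, a randomized polynomial-time algorithm finds $P\in\bbP_N$ with
$$\|P-P_*\|_2\le(n\sqrt k)^{-\beta+\varepsilon}.$$
\item If $P_*$ is uniform, every $P\in\bbP_N$ satisfies
$$k^{-1/2}\|P-P_*\|_{\F}\ge(n\sqrt k)^{-\beta-\varepsilon}.$$
\item For arbitrary $P_*$, item {\rm (a)} holds with the bound $n^{-\beta+\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For items (a) and (c), choose a rational $\alpha$ and the eliminator as in the proof of Theorem~\ref{thm:eig}. We construct $U_t=R_tC_t\cdots R_1C_1$ so that the first $tc$ columns of $U_tP_*$ are $e_1,\dots,e_{tc}$.

The next $c$ columns of $U_{t-1}P_*$ lie in the last $m=n-(t-1)c$ coordinates. They are uniform there if $P_*$ is uniform, because $U_{t-1}$ depends only on the earlier columns and on independent random choices. Apply the eliminator to their span. Following it by the direct rotation would send these columns to an orthogonal $c\times c$ matrix in the $t$th block. Append the inverse of that matrix to the circuit, using at most $c^2$ rotations, and conjugate the direct rotation accordingly. This defines $C_t$ and $R_t$.

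Stop when fewer than $c$ columns or fewer than $n/L$ rows remain. Finish by exact Givens elimination, with $o(nk)$ rotations. The number of marked rotations is $\sum_t(\alpha+o(1))(n-(t-1)c)c=(\alpha+o(1))N_*$. Markov's inequality and Lemma~\ref{lm:join} complete the argument as before.

For item (b), put $\rho=(n\sqrt k)^{-\beta-\varepsilon}$. If (b) fails, then $\|P_*-P'\|_{\F}\le2\rho\sqrt k$ for a center $P'$ from Lemma~\ref{lm:count}. Then all but at most $4k/L^2$ columns of $P_*$ are within $\rho L$ of the corresponding columns of $P'$. Given the earlier columns, the $i$th column of $P_*$ is uniform on a unit sphere of dimension $n-i$. It lies in a given ball of radius $\rho L$ with probability $O(\rho L)^{n-i}$. Since $\sum_{i\le k}(n-i)=N_*$, the probability for fixed $P'$ is at most
$$
2^k\,O(\rho L)^{N_*-4nk/L^2}=\rho^{N_*}n^{o(nk)}.
$$
Now \eqref{eq:union} applies with $N_*$ in place of $kp$.
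\end{proof}

Expanding the square gives, for every $P\in\STM kn$,
$$
\|B\|_{\tr}-\tr(P^{\T}B)=\tfrac12\|(P-P_*)\Lambda^{1/2}\|_{\F}^2
$$
(compare \cite[Theorem~4.1]{li}). The right side lies between $\frac12\sigma_{\min}(B)\|P-P_*\|_{\F}^2$ and $\frac12\|B\|_{\tr}\|P-P_*\|_2^2$. This gives the following corollary.

\begin{corollary}
In the setting of Theorem~\ref{thm:pol}, let $P_*$ be uniform and $\|B\|_2/\sigma_{\min}(B)\le n^{o(1)}$. With probability $1-o(1)$,
$$
\min_{P\in\bbP_N}\frac{\|B\|_{\tr}-\tr(P^{\T}B)}{\|B\|_{\tr}}=(n^2k)^{-\beta+o(1)}.
$$
\end{corollary}

\section{Concluding Remarks}\label{sec:con}
For uniformly distributed real inputs, we have determined the exponent of the best accuracy with which a fixed fraction of the plane rotations approximates a top eigenspace or an orthonormal polar factor. The lower bounds apply to every method that builds its answer from coordinate vectors by plane rotations, whatever its rule for planes and angles. The upper bounds show that the optimal exponent can be approached in polynomial time.

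The results are asymptotic, and the logarithmic factors in the constructions are too large to suggest a practical algorithm. For worst-case inputs, the error lies between $(n\sqrt k)^{-\beta-o(1)}$ and $n^{-\beta+o(1)}$. These agree when $k=n^{o(1)}$. For larger $k$ we do not close the gap, because Lemma~\ref{lm:res} needs the circuits to be independent of the scramblers.

{\small
\begin{thebibliography}{99}
\bibitem{ahm} D.~Andr\'en, L.~Hellstr\"om, and K.~Markstr\"om. On the complexity of matrix reduction over finite fields. \emph{Adv. in Appl. Math.}, 39:428--452, 2007.
\bibitem{ahk} S.~Arora, E.~Hazan, and S.~Kale. A fast random sampling algorithm for sparsifying matrices. In \emph{APPROX--RANDOM}, 2006.
\bibitem{chri} D.~Christofides. The asymptotic complexity of matrix reduction over finite fields. arXiv:1406.5826.
\bibitem{cosn} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264:773--795, 2006.
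\bibitem{daka} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.
\bibitem{frbr} T.~Frerix and J.~Bruna. Approximating orthogonal matrices with effective Givens factorization. In \emph{ICML}, 2019. arXiv:1905.05796.
\bibitem{jian} Y.~Jiang. Resolvent characteristics and quadratic mixing of Kac's walk on ${\rm SO}(n)$. arXiv:2609.08018.
\bibitem{kwpe} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34:43--68, 1970.
\bibitem{lgt} L.~Le~Magoarou, R.~Gribonval, and N.~Tremblay. Approximate fast graph Fourier transforms via multilayer sparse approximations. \emph{IEEE Trans. Signal Inform. Process. Netw.}, 4:407--420, 2018.
\bibitem{li} R.-C. Li. Approximations of extremal eigenspace and orthonormal polar factor. arXiv:2601.04479.
\bibitem{masl} D.~K. Maslen. The eigenvalues of Kac's master equation. \emph{Math. Z.}, 243:291--331, 2003.
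\bibitem{pisi} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{pugl} C.~Puglisi. Modification of the Householder method based on the compact WY representation. \emph{SIAM J. Sci. Statist. Comput.}, 13:723--726, 1992.
\bibitem{ruro} C.~Rusu and L.~Rosasco. Fast approximation of orthogonal matrices and application to PCA. arXiv:1907.08697.
\bibitem{shch} U.~Shalit and G.~Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. In \emph{ICML}, 2014.
\bibitem{sowa} P.~von Soosten and S.~Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.}, 24, 2019.
\bibitem{trop} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\end{thebibliography}
}
\end{document}
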